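# Checking and Finding the Relation for Relation-Substitutable Context-Free Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuriyama's learner for $\sim$-substitutable languages must be given a recognizable relation $\sim$ that suits its target. We ask whether such a relation can be checked or found when the target is known, as a deterministic pushdown automaton. We show that a given congruence can always be checked. In particular, substitutability and $k,l$-substitutability of deterministic context-free languages are decidable. In contrast, the existence of a suitable relation is undecidable. Every element of a finitely presented group yields a language whose suitable monoids are exactly those divided by a finite quotient in which that element survives.

**Keywords.** Context-free languages; Substitutability; Recognizable relations; Decidability; Grammatical inference.

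## 1 Introduction

Clark and Eyraud [4] showed how to learn substitutable context-free languages from positive data, and Yoshinaka [15] extended their method to $k,l$-substitutable languages. Kuriyama [8] replaced the two numbers $k,l$ by a recognizable equivalence relation. That paper, its 2026 revision and its sequel [9] take the relation as prior knowledge. We ask whether it can be obtained from the language. To our knowledge this question has not been considered.

We first show that no algorithm decides whether a suitable relation exists, even for the union of two substitutable languages (Theorem 5 and Corollary 6). The closest earlier result is Kopczyński's theorem [7] that regular separability of visibly pushdown languages is undecidable. A suitable relation must separate conflicting *factors* as well as sentences, so we need a different reduction. It also strengthens his theorem to pairs of substitutable languages.

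We then give an algorithm that checks a proposed congruence (Theorem 12). Here the closest result is by Kanazawa and Kappé [6]. Given a grammar of a deterministic language, they decide whether the yields of each nonterminal are mutually congruent. Substitutability also concerns factors that cut across constituents, and we reduce it to finitely many tests of their kind.

Finally, [8] excludes a language from all of its classes by a pigeonhole argument. We give an excluded language for which no such counting obstruction exists, and show that it still belongs to a natural learnable class.

## 2 Preliminaries

The empty word is $\lambda$, and $w^R$ is the reversal of $w$. For $L\subseteq\Sigma^*$, put $D_L(x)=\{(u,v)\mid uxv\in L\}$. We say that $x$ *fills* the contexts in $D_L(x)$. We write $x\equiv y$ if $D_L(x)=D_L(y)$. This relation is a congruence. For a nonterminal $A$, the set of words it derives is $L(A)$, and $\omega(A)$ is a fixed shortest one. Deterministic context-free languages (DCFLs) are given by deterministic pushdown automata.

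An equivalence relation on $\Sigma^*$ is *recognizable* if it has finitely many classes, all regular.

**Relation-substitutable languages (Kuriyama, 2014).** $L$ is *$\sim$-substitutable* if $x\sim y$ and $D_L(x)\cap D_L(y)\neq\emptyset$ imply $x\equiv y$. It is *relation-substitutable* if this holds for some recognizable $\sim$.

For a homomorphism $h:\Sigma^*\to M$ into a finite monoid, we call $h(x)$ the *type* of $x$. We say *$h$-substitutable* when $\sim$ is the kernel of $h$. Every recognizable equivalence contains such a kernel, so $L$ is relation-substitutable iff it is $h$-substitutable for some $h$. The trivial $h$ gives Clark and Eyraud's class, and each of Yoshinaka's classes also arises from an $h$ [8].

A group *divides* $M$ if it is a quotient of a subsemigroup of $M$ that is a group.

We use the following known results.

**Finite quotients (Slobodskoi, 1981).** There is a finitely presented group for which it is undecidable whether a given word has trivial image in every finite quotient ([14]; see [3, Theorem 2.1]).

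**Congruence in a DCFL (Kanazawa and Kappé, 2018).** Given a DCFL and words $x,y$, it is decidable whether $x\equiv y$ [6, proof of Theorem 16]. This rests on Sénizergues's theorem [13].

**Closure properties.** Rational relations are effectively closed under inverse, reversal, composition and restriction to regular sets, and they effectively preserve context-free languages [2]. The set of cyclic shifts of the words of a context-free language is effectively context-free [10].

**Injective correspondence problem (Ruohonen, 1985).** Given injective homomorphisms $g,g'$ between free monoids, it is undecidable whether $g(w)=g'(w)$ for some $w\ne\lambda$ [11].

## 3 Rigid Grammars and Comparison with Clark and Eyraud's Class

In this section we describe the grammars used in our reduction.

Let $F$ be a finite ranked alphabet. For each $f\in F$ of rank $n$, take distinct letters $f_0,\dots,f_n$, and let $\Sigma$ consist of all these letters. Write
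$$f(t_1,\dots,t_n):=f_0\,t_1\,f_1\cdots t_n\,f_n .$$
A symbol of rank 0 is thus a single letter. In this way each tree over $F$ is written as a *tree word*, which determines the tree. No tree word is a proper prefix of another. Hence a factor of a tree word that is itself a tree word is an occurrence of a subtree.

**Definition 1.** A *bracket grammar* has rules of the form $A\to f(B_1,\dots,B_n)$. We require that every nonterminal derives a word and that every $f\in F$ occurs in a rule. The grammar is *rigid* if no two rules with the same symbol $f$ have the same left side or the same right side.

In a rigid grammar, the nonterminals of a derivation are determined from the root downwards, and also from the leaves upwards. So the languages $L(A)$ are pairwise disjoint. Any union of them is effectively a DCFL, indeed a visibly pushdown language, since an automaton can evaluate the tree from the leaves.

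**Lemma 2.** *In a rigid grammar, suppose $uxv,uyv\in L(A)$. Then, for every $B$ and all $u',v'$, we have $u'xv'\in L(B)$ iff $u'yv'\in L(B)$. In particular, each $L(A)$ is substitutable.*

**Proof.** Every cut of a tree word lies immediately before a unique subtree or immediately after a unique subtree, and never both. The *address* of the cut records which case holds. It also lists a pair $(f,i)$ for each proper ancestor of that subtree, starting at the root. Here $f$ is the ancestor's symbol, and its $i$-th child contains the subtree.

The address is determined by the prefix before the cut. Indeed, for $f$ of rank $n\geq1$, the letter $f_0$ appends $(f,1)$, a letter $f_i$ with $0<i<n$ changes the last pair to $(f,i+1)$, and $f_n$ deletes the last pair. The cut is after a subtree iff the prefix ends with the last letter of some symbol. Symmetrically, the address is determined by the suffix after the cut.

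So the cut after $u$ has the same address in $uxv$ and $uyv$, and so has the cut before $v$. The ancestors listed in these two addresses form a common top part $\tau$ of the two trees, possibly empty. The maximal subtrees outside $\tau$ hang at the same places, and neither cut is interior to one of them. Hence
$$x=w_0s_1w_1\cdots s_jw_j,\qquad y=w_0t_1w_1\cdots t_jw_j,$$
where the $w_i$ consist of letters of $\tau$, and $s_i,t_i$ are subtrees hanging at the same place. The nonterminal $B_i$ at that place is determined by $A$ and $\tau$. Thus $s_i,t_i\in L(B_i)$.

In any word $u'xv'\in L(B)$, each $s_i$ is a subtree, and only $B_i$ derives it. So it can be replaced by $t_i$. The converse is symmetric. ∎

## 4 Lemma of Typing Bracket Grammars with a Finite Group

In this section we show that, for grammars with enough recursion, a finite monoid can separate nonterminals only by means of its groups.

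**Definition 3.** A bracket grammar is *padded* if it has a nonterminal $E$ and a symbol $p$ of rank 3 such that every nonterminal $A$ is reachable from $E$ and has the rule $A\to p(E,A,E)$.

**Lemma 4.** *Take a padded grammar and a homomorphism $h:\Sigma^*\to M$, with $M$ finite. There are a group $H$ dividing $M$ and a homomorphism $\eta:\Sigma^*\to H$ such that:*

1. *$\eta$ has a constant value $[A]$ on each $L(A)$;*
2. *$[A]=[B]$ implies $h(L(A))\cap h(L(B))\ne\emptyset$.*

**Proof.** In a finite monoid, every factor of a unit is a unit. Consequently:

(∗) If $e$ is idempotent, $s\in eMe$ and $e\in MsM$, then $s$ is a unit of the monoid $eMe$.

*Step 1: two idempotents.* By the rule $E\to p(E,E,E)$, any finitely many factors of words of $L(E)$ occur together in one word of $L(E)$. Choose $z\in L(E)$ containing a factor of every type that such factors have. Choose $N\ge1$ so that all $N$-th powers in $M$ are idempotent, and put
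$$U=(p_0zp_1)^N,\quad V=(p_2zp_3)^N,\quad e=h(U),\quad e'=h(V).$$
Then $UL(A)V\subseteq L(A)$ for all $A$, and
$$e,e'\in Mh(w)M\quad\text{for every factor $w$ of a word of } L(E).\tag{1}$$
By reachability, (1) applies to every word of every $L(A)$.

Put $a=h(UzV)$ and $b_0=h(Vp_1U)$. Then $ab_0=h(UzVp_1U)$ is the type of a factor of $p(UzV,UzV,z)\in L(E)$. By (1) and (∗), it is a unit of $eMe$. Put $b=b_0(ab_0)^{-1}$, so that $a\in eMe'$, $b\in e'Me$ and $ab=e$.

The element $ba\in e'Me'$ is idempotent. Since $e'\in MeM$ and $e=a(ba)b$, it is a unit of $e'Me'$ by (∗). Hence $ba=e'$.

*Step 2: passing to a group.* Let $H_0$ be the group of units of $eMe$. Put
$$S_A=\{e\,h(t)\,b\mid t\in L(A)\}.$$
We have $e\,h(t)\,b\cdot a=h(UtV)$, so $S_A\subseteq H_0$ by (1) and (∗). Also $e=ab=e\,h(z)\,b\in S_E$.

For $f$ of rank $n$, put $g(f_i)=l\,h(f_i)\,r$. Here $l=e$ if $i=0$ and $l=a$ otherwise, while $r=b$ if $i=n$ and $r=e$ otherwise. Take a rule $A\to f(B_1,\dots,B_n)$ and words $t_i\in L(B_i)$. Computing $e\,h(t)\,b$ for $t=f(Ut_1V,\dots,Ut_nV)$, with $e'=ba$, gives
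$$g(f_0)\,S_{B_1}\,g(f_1)\cdots S_{B_n}\,g(f_n)\subseteq S_A.\tag{2}$$
So every $g(f_i)$ is a factor of a unit of $eMe$, and lies in $H_0$.

*Step 3: the sets $S_A$ are cosets.* By (2), $|S_{B_i}|\le|S_A|$. Every nonterminal is reachable from every other, so all the $S_A$ have the same size.

Suppose that nonempty $X,Y\subseteq H_0$ satisfy $|XY|=|X|=|Y|$. Then $Xy=XY$ for each $y\in Y$. So $Yy^{-1}$ lies in the subgroup $\{k\mid Xk=X\}$, whose order is at most $|X|$. Hence $Y$ is a right coset of that subgroup. Symmetrically, $X$ is a left coset of $\{k\mid kY=Y\}$.

By (2) for the rule $A\to p(E,A,E)$, this applies to the pairs $(S_Eg(p_1),\,S_A)$ and $(S_A,\,g(p_2)S_E)$. So there are subgroups $K_1,K_2$, independent of $A$, such that $S_A=K_1s=sK_2$ for all $s\in S_A$. Taking $A=E$ and $s=e$ gives $K_1=K_2=:K$. Thus every $S_A$ is a coset of $K$ in its normalizer $N(K)\le H_0$.

*Step 4: the letters normalize $K$.* In (2), choose $s_i\in S_{B_i}$ and put $w_i=g(f_0)s_1g(f_1)\cdots s_ig(f_i)$. Then $w_n\in S_A\subseteq N(K)$. For $i<n$, letting $s_{i+1}$ vary over its coset gives
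$$w_iKw_i^{-1}w_n\subseteq S_A=Kw_n.$$
So all the $w_i$ lie in $N(K)$, and hence so do all the $g(f_i)$.

Put $H=N(K)/K$ and $\eta(f_i)=g(f_i)K$. By (2) and induction on derivations, $\eta(t)=S_A$ for all $t\in L(A)$. This proves the first assertion.

If $S_A=S_B$, then $e\,h(t)\,b=e\,h(t')\,b$ for some $t\in L(A)$ and $t'\in L(B)$. Multiplying by $a$ gives $h(UtV)=h(Ut'V)$, which proves the second. ∎

## 5 Finding the Relation

We now prove our first main theorem.

**Theorem 5.** *From a finite presentation of a group $\Gamma$ and a word representing $\gamma\in\Gamma$, one can construct a DCFL $L$, the disjoint union of two substitutable languages, such that the following are equivalent for every finite monoid $M$:*

1. *$L$ is $h$-substitutable for some $h:\Sigma^*\to M$;*
2. *some homomorphism $\varphi$ from $\Gamma$ to a group dividing $M$ has $\varphi(\gamma)\neq1$.*

**Proof.** Add generators for the identity, for inverses, and for the prefixes of the relators and of the given word. We may then assume that
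$$\Gamma=\langle X\mid o=1,\ xy=z\ \text{ for }(x,y,z)\in T\rangle,$$
where $o\in X$, and that $\gamma$ is represented by a generator $c\in X\setminus\{o\}$.

Let $\approx$ be the least equivalence on $X^2$ such that
$$(x,o)\approx(o,x)\ \text{ for }x\in X,\qquad (x,y)\approx(z,o)\ \text{ for }(x,y,z)\in T.$$
Put $Y=X\cup\{E\}$, with $E$ new. Choose a permutation $\pi$ of $Y^2$ that fixes every pair containing $E$, and whose cycles on $X^2$ are the classes of $\approx$.

The nonterminals are the elements of $Y\cup Y^2$. For all $x,y\in Y$, $P\in Y^2$ and $A\in Y\cup Y^2$, the rules are
$$x\to\ell_x,\qquad (x,y)\to m(x,y),\qquad P\to r(\pi P),\qquad E\to d_P(P),\qquad A\to p(E,A,E).$$
The symbols $\ell_x,m,r,d_P,p$ have ranks $0,2,1,1,3$. This grammar is rigid and padded. Put
$$L=L(o)\cup L(c).$$

**Claim.** *$L$ is $h$-substitutable iff $h(L(o))\cap h(L(c))=\emptyset$.*

Suppose that the images are disjoint, and that words $x,y$ of equal type fill $(u,v)$. Then $uxv$ and $uyv$ have equal types, so both lie in $L(o)$ or both lie in $L(c)$. Lemma 2 gives $x\equiv y$.

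Conversely, any $s\in L(o)$ and $t\in L(c)$ fill $(\lambda,\lambda)$. The word
$$p\big(d_{(o,E)}(m(s,\ell_E)),\ \ell_o,\ \ell_E\big)$$
belongs to $L$, but the word with $t$ in place of $s$ does not. So $s\not\equiv t$, and $h$-substitutability forces $h(s)\ne h(t)$. This proves the claim.

*2 implies 1.* Put $\varphi(E)=1$ and $\varphi((x,y))=\varphi(x)\varphi(y)$. Then $\varphi(\pi P)=\varphi(P)$. Let $\eta$ send $\ell_x$ to $\varphi(x)$, the first letter of $d_P$ to $\varphi(P)^{-1}$, and all other letters to $1$. By induction, $\eta$ has the constant value $\varphi(A)$ on $L(A)$. So it separates $L(o)$ from $L(c)$.

The target of $\eta$ is a quotient of a group contained in $M$. Lifting the images of the letters to that group gives a homomorphism $h:\Sigma^*\to M$ that also separates them. The claim applies.

*1 implies 2.* By the claim and Lemma 4, there is a homomorphism $\eta$ into a group $H$ dividing $M$, with constant values $[A]$, such that $[o]\ne[c]$. The rules for $m$ give
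$$[(x,y)]=\eta(m_0)\,[x]\,\eta(m_1)\,[y]\,\eta(m_2),\tag{3}$$
and therefore
$$[(x,y)]=[(x,E)]\,[(E,E)]^{-1}\,[(E,y)].\tag{4}$$

Put $\theta(s)=\eta(r_0)\,s\,\eta(r_1)$. The rules for $r$ give $[P]=\theta([\pi P])$. So $\theta$ fixes the value of every pair containing $E$. Since
$$\theta(s_1s_2^{-1}s_3)=\theta(s_1)\theta(s_2)^{-1}\theta(s_3),$$
equation (4) shows that $\theta$ fixes the value of every pair. Hence $[P]=[\pi P]$ for all $P$, and so $P\approx P'$ implies $[P]=[P']$.

Put $\hat x=[x]\,\eta(m_1)$. By (3), $\hat x\hat o=\hat o\hat x$ for $x\in X$, and $\hat x\hat y=\hat z\hat o$ for $(x,y,z)\in T$. Thus $\varphi(x)=\hat x\hat o^{-1}$ satisfies all the relations of $\Gamma$. Finally, $\varphi(c)\neq1$ because $[c]\ne[o]$. ∎

**Corollary 6.** *It is undecidable whether a DCFL is relation-substitutable. This holds for unions of two substitutable languages, and it holds for DCFLs over $\{0,1\}$. No computable function of the automaton bounds the size of a smallest suitable monoid, when one exists.*

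**Proof.** By Theorem 5, $L$ is relation-substitutable iff $\gamma$ survives in some finite quotient of $\Gamma$. Slobodskoi's theorem gives undecidability. The least size of a suitable monoid equals the least order of such a quotient, so a computable bound would also decide Slobodskoi's problem.

For two letters, encode the $i$-th letter of $\Sigma$ by $\kappa(a_i)=01^i0$, where $i\geq1$. Then $\kappa(L)$ is effectively a DCFL. If it is $h$-substitutable, then $L$ is $(h\circ\kappa)$-substitutable.

Conversely, let $L$ be $h$-substitutable. Take a factor of a word of $\kappa(\Sigma^*)$ that contains $00$. Cutting in the middle of its first and last occurrences of $00$ writes it as $s\,\kappa(w)\,t$. Classify these factors by $(s,h(w),t)$. Put each of the finitely many other factors in its own class, and put all non-factors in one class. This equivalence is recognizable.

In any occurrence, the two cuts are boundaries of code words. So if equivalent factors $s\,\kappa(w)\,t$ and $s\,\kappa(w')\,t$ share a context, then $w,w'$ share a context in $L$. Hence $w\equiv w'$, and the two factors have the same contexts in $\kappa(L)$. ∎

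**Remark 7.** The claim also shows that regular separability is undecidable for pairs of disjoint languages that are substitutable, simple deterministic and visibly pushdown.

## 6 Checking Algorithm

In this section a DCFL $L$ and a homomorphism $h:\Sigma^*\to M$ are given. Write $x\cong y$ if $x\equiv y$ and $h(x)=h(y)$.

By the typing construction of [8], every context-free language effectively has a *typed grammar*. This is a grammar without useless nonterminals, in which all words of each $L(A)$ have the same type, and which has at most one start symbol of each type. Extend $\omega$ homomorphically to right sides of rules, fixing the letters.

**Procedure** $\mathrm{Test}(l,Q,r)$, for words $l,r$ and a context-free language $Q$:

1. Construct a typed grammar of $Q$.
2. Check that $\omega(A)\equiv\omega(\delta)$ for each rule $A\to\delta$. The relation $\equiv$ always refers to $L$.
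3. Check that $l\,\omega(S)\,r\in L$ for each start symbol $S$.

**Lemma 8.** *If $L$ is $h$-substitutable and $lQr\subseteq L$, then the test succeeds. If the test succeeds, then $lQr\subseteq L$, and words of $Q$ of equal type are congruent.*

**Proof.** If $lQr\subseteq L$, then $\omega(A)$ and $\omega(\delta)$ have the same type and share a context in $L$. This gives the first statement. If the test succeeds, induction on derivations gives $w\equiv\omega(A)$ for all $w\in L(A)$. This gives the second. ∎

Fix a typed grammar $G$ of $L\setminus\{\lambda\}$ in Chomsky normal form. For each nonterminal $A$, fix a context $\chi(A)=(l_A,r_A)$ such that a start symbol derives $l_AAr_A$. Let $N$ bound the lengths of the words $\omega(A)$.

**Definition 9.** Take a derivation tree of $uzv$ in $G$, with $z\ne\lambda$. Consider the two nonterminal nodes directly above the first and last letters of $z$. Their lowest common ancestor is the *top*. The two paths from these nodes to the top form the *fork*. A *side tree* is a subtree whose root is a nonterminal child of a fork node and is not on the fork.

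The context $(u,v)$ is *tight for $z$* if there is such a tree in which every side tree yields at most $N$ letters, and the context outside the top is $\chi(A)$, where $A$ labels the top.

Call $(\alpha,\beta)$ a *one-letter context* if $|\alpha\beta|=1$. Let $Q_*$ be the set of words $u'yv'$ for which there are a one-letter context $(\alpha,\beta)$ and a word $x\neq\lambda$ such that:

- $h(x)=h(y)$;
- $u\alpha y\beta v\in L$ for some $(u,v)$ tight for $\alpha x\beta$;
- $(u',v')$ is tight for $x$.

**Lemma 10.** *$Q_*$ is effectively context-free.*

**Proof.** Let $\dagger,\ddagger,\#$ be new letters. The relation
$$\{(z,\ u^R\dagger v^R)\mid (u,v)\text{ is tight for }z\}$$
is rational. The following transducer computes it by walking up the left path of the fork and down the right path. In the table, $w$ ranges over the words of $L(C)$ of length at most $N$.

| Rule | Move | Reads | Writes |
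|---|---|---|---|
| $A\to a$ | start to $A^\uparrow$ | $a$ | $\lambda$ |
| $A\to CB$ | $B^\uparrow$ to $A^\uparrow$ | $\lambda$ | $w^R$ |
| $A\to BC$ | $B^\uparrow$ to $A^\uparrow$ | $w$ | $\lambda$ |
| $A\to BC$ | $B^\uparrow$ to $C^\downarrow$ | $\lambda$ | $l_A^R\dagger r_A^R$ |
| $A\to CB$ | $A^\downarrow$ to $B^\downarrow$ | $w$ | $\lambda$ |
| $A\to BC$ | $A^\downarrow$ to $B^\downarrow$ | $\lambda$ | $w^R$ |
| $A\to a$ | $A^\downarrow$ to end | $a$ | $\lambda$ |
| $A\to a$ | start to end | $a$ | $l_A^R\dagger r_A^R$ |

Fix $(\alpha,\beta)$ and $\mu\in M$. Let $\rho$ relate $v\dagger u$ to $v'\dagger u'$ when, for some $x\ne\lambda$ of type $\mu$, the context $(u,v)$ is tight for $\alpha x\beta$ and $(u',v')$ is tight for $x$. By the closure properties, $\rho$ is rational.

The language $\{\dagger u\ddagger y\#v\mid h(y)=\mu,\ u\alpha y\beta v\in L\}$ is context-free, as an inverse homomorphic image of $L$ intersected with a regular set. Take its cyclic shifts that begin with $\ddagger$, which have the form $\ddagger y\#v\dagger u$. Apply $\rho$ to the part after $\#$, obtaining the words $\ddagger y\#v'\dagger u'$. Then take the cyclic shifts that begin with $\dagger$, and erase the markers.

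Each step effectively preserves context-freeness. The union of the results over all $(\alpha,\beta)$ and $\mu$ is $Q_*$. ∎

Let $\mathcal C$ be the finite set consisting of $(\lambda,\lambda)$, all contexts $\chi(A)$, and the contexts $(l_Aa,r_A)$ and $(l_A,ar_A)$ for all rules $A\to a$ of $G$. The checking algorithm is:

**Data:** A DCFL $L$ and a homomorphism $h$

**Result:** Whether $L$ is $h$-substitutable

1. For each $(l,r)\in\mathcal C$, run $\mathrm{Test}(l,\{y\mid lyr\in L\},r)$.
2. Run $\mathrm{Test}(\lambda,Q_*,\lambda)$.
3. Answer yes iff all tests succeed.

**Lemma 11.** *Suppose that all tests succeed. Let $(\alpha,\beta)$ be a one-letter context. If $h(x)=h(y)$ and $D_L(\alpha x\beta)=D_L(\alpha y\beta)\neq\emptyset$, then $x\equiv y$.*

**Proof.** By Lemma 8, $Q_*\subseteq L$, and words of equal type that fill the same context of $\mathcal C$ are congruent. In particular, $w\cong\omega(A)$ for every nonterminal $A$ of $G$ and every $w\in L(A)$.

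By symmetry it suffices to prove $D_L(x)\subseteq D_L(y)$. We may replace $x$ by a shortest word of its $\cong$-class.

Suppose that $x=\lambda$. The letter $\alpha\beta$ occurs in $L$, so $G$ has a rule $A\to\alpha\beta$. Both $\lambda$ and $y$ fill $(l_A\alpha,\beta r_A)\in\mathcal C$. Hence $x\equiv y$.

Now let $x\neq\lambda$, and let $z$ be either $x$ or $\alpha x\beta$. We show:

(∗∗) For each $(u,v)\in D_L(z)$ there are a nonterminal $A$ and words $u_0,u_1,v_1,v_0$ such that $u\equiv u_0u_1$, $v\equiv v_1v_0$, and $(l_Au_1,v_1r_A)$ is tight for $z$.

Take a derivation tree of $uzv$. Let $A$ label its top, and let $(u_0,v_0)$ be the context outside the top. A side tree contains neither the first nor the last letter of $z$. So its yield lies either outside $z$ or within $x$.

A side tree within $x$, with root $C$, yields at most $|\omega(C)|\le N$ letters. Otherwise, replacing its yield by $\omega(C)$ would shorten $x$ within its $\cong$-class. For each side tree outside $z$, with root $C$, replace its yield by the congruent word $\omega(C)$. The top then yields a word $u_1zv_1$, which proves (∗∗).

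By (∗∗), $\alpha x\beta$ has a tight context, and by hypothesis $\alpha y\beta$ also fills it. Now take any $(u,v)\in D_L(x)$ and apply (∗∗) with $z=x$. The definition of $Q_*$ gives
$$l_Au_1\,y\,v_1r_A\in Q_*\subseteq L.$$
So $u_1xv_1$ and $u_1yv_1$ both fill $\chi(A)$. They have equal types, so they are congruent. Hence
$$uyv\equiv u_0u_1yv_1v_0\equiv u_0u_1xv_1v_0\equiv uxv,$$
and $(u,v)\in D_L(y)$. ∎

**Theorem 12.** *Given a DCFL $L$ and a homomorphism $h$ into a finite monoid, it is decidable whether $L$ is $h$-substitutable. In particular, it is decidable whether a DCFL is substitutable, and whether it is $k,l$-substitutable for given $k,l$.*

**Proof.** Suppose that $L$ is $h$-substitutable. In the definition of $Q_*$, the words $x,y$ have equal types and share the context $(u\alpha,\beta v)$. So $x\equiv y$, and hence $Q_*\subseteq L$. By Lemma 8, all tests succeed.

Conversely, suppose that all tests succeed. Let $h(x)=h(y)$ and $uxv,uyv\in L$. The test for $(\lambda,\lambda)\in\mathcal C$ gives $uxv\equiv uyv$. By Lemma 11, we can cancel the letters of $u$ and $v$ one at a time. This gives $x\equiv y$. ∎

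Thus the relation-substitutable DCFLs form a recursively enumerable set of automata, which by Corollary 6 is not recursive.

Kuriyama's definition also admits recognizable equivalences that are not congruences. Theorem 12 cannot be extended to them.

**Proposition 13.** *Given a DCFL $L$ and a recognizable equivalence $\sim$ with six classes, it is undecidable whether $L$ is $\sim$-substitutable.*

**Proof.** Let $g,g':I^*\to J^*$ be distinct injective homomorphisms, with $I,J$ disjoint. Take new letters $c,d$, and put
$$L=\{w\,c\,g(w)^R\mid w\in I^+\}\cup\{w\,d\,g'(w)^R\mid w\in I^+\}.$$
This is a DCFL. Let the classes of $\sim$ be $\{c,d\}$, $I^+cJ^*$, $cJ^+$, $I^+dJ^*$, $dJ^+$, and the set of all other words.

If two words of the last class fill $(u,v)$, then $u$ or $v$ contains the marker. That side determines the whole sentence, by injectivity in the case of $v$. So the two words are equal.

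A word $wcz\in I^*cJ^*$ fills exactly those $(u,v)\in I^*\times J^*$ for which $uw\neq\lambda$ and, in the free group,
$$g(u)^{-1}v^R=g(w)(z^R)^{-1}.$$
So two words of $I^+cJ^*$, or two words of $cJ^+$, that share one context share all of them. The same holds for $d$.

Finally, $c\not\equiv d$ because $g\ne g'$. So $L$ is $\sim$-substitutable iff $c$ and $d$ share no context, that is, iff $g(w)\ne g'(w)$ for all $w\neq\lambda$. ∎

## 7 Example Where Recognizability Is the Only Obstruction

The language excluded in [8] is generated by $S\to aSS\mid b$. Its context $(a^n,b^{n+1})$ is filled by the pairwise incongruent words $b^ia^i$ with $i\le n$. So no equivalence of finite index suits it, recognizable or not.

Now apply Theorem 5 to the trivial group, with $X=\{o,c\}$ and $T=\{(o,o,c)\}$. The grammar has twelve nonterminals, and its language is not relation-substitutable. Yet two classes suffice if they need not be regular.

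**Proposition 14.** *Every language $L$ constructed in Theorem 5 is $\sim$-substitutable for some equivalence $\sim$ with two classes.*

**Proof.** The *head* of a word of $L$ is the leaf reached from the root by always taking the middle child of $p$. It is $\ell_o$ in $L(o)$ and $\ell_c$ in $L(c)$. Let $W_o$ be the set of words that have an occurrence covering the head of some word of $L(o)$. Define $W_c$ similarly.

Suppose that $x\not\equiv y$ and that both fill $(u,v)$. By Lemma 2 we may assume $uxv\in L(o)$ and $uyv\in L(c)$. Whether a leaf is the head is determined by the address of either adjacent cut. So a head lying in $u$ or $v$ would be the head of both words, which is impossible. Hence $x\in W_o$ and $y\in W_c$.

It remains to show $W_o\cap W_c=\emptyset$, for then $W_o$ and its complement are the required classes. A word of the intersection has a factor $\ell w\ell'$, where $\ell$ is the head in one sentence and $\ell'$ is the head in another. Define the depth of a word as its number of opening letters $f_0$ minus its number of closing letters $f_n$, over symbols of rank $n\ge1$.

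Consider the longest prefix of $w$ of least depth. In either sentence, it ends with the last letter of $w$ belonging to the lowest common ancestor of the two leaves. This letter is $p_2$ if $\ell$ is the head, and $p_1$ if $\ell'$ is the head. This is a contradiction. ∎

Such languages can still be learned, although we claim no polynomial bound. Say that $L$ has *width at most $k$* if each context is filled by at most $k$ classes of $\equiv$. This holds whenever $L$ is $\sim$-substitutable for any equivalence with $k$ classes.

**Proposition 15.** *For each $k$, the nonempty context-free languages of width at most $k$ are identifiable in the limit from positive data.*

**Proof.** Let $G$ be a grammar with $n$ nonterminals, none useless. Compute contexts $\chi(A)=(l_A,r_A)$, taking $(\lambda,\lambda)$ for the start symbol. Let $T(G)\subseteq L(G)$ consist of all words $l_Awr_A$ such that $A$ derives $w$ by a tree of height at most $kn+1$.

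Suppose that $T(G)\subseteq L$ and that $L$ has width at most $k$. Let $C_i(A)$ be the set of $\equiv$-classes of the words derived from $A$ with height at most $i$. These sets increase with $i$, and have at most $k$ elements for $i\le kn+1$. So for some $i\le kn$ we have $C_i(A)=C_{i+1}(A)$ for all $A$. The family $C_{i+1}$ is determined by the family $C_i$ and the rules, so the sets never grow again. Hence every word of $L(G)$ is congruent to a word of $L$, and $L(G)\subseteq L$.

On a sample $K$, output the first grammar $G$ in a fixed enumeration with $T(G)\subseteq K\subseteq L(G)$. One exists, namely the grammar that lists $K$. The first grammar of the target $L$ satisfies this condition from some time on. Each earlier grammar either misses a word of $L$, and so is eventually rejected forever, or has $L(G)\not\subseteq L$, and so is never chosen. ∎

We leave open whether every *linear* context-free language of bounded width is relation-substitutable.

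**Acknowledgements.** Padding a bracket structure so that finite automata cannot follow it is an idea of Kopczyński [7]. Segoufin and Sirangelo [12] earlier used finite groups to validate bracketed documents. Reading grammar rules as group relations goes back to Hotz [5]. The procedure Test adapts [6, Lemma 14], and Proposition 15 uses Angluin's method of tell-tale sets [1].
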